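\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\Inf}{{\rm Inf}}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Recovering the colours of a random mosaic on the square lattice from its network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\footnotesize
\noindent
We ask whether the colours of a consistent multi-colour polygonal field can be inferred from its uncoloured network of edges. Consider the square lattice with constant line activity and corner parameter $\alpha_V\in(0,1)$. With three colours and $\alpha_V$ close to one, the network determines the colours of a positive fraction of the cells up to a single permutation. With four or more colours, it carries exponentially little information about the relative colours of distant cells. The main tool is a uniform limit theorem for the colours around a large square. It also leads to uniqueness of the Gibbs measure and to exponential tails for the faces, without any high temperature assumption.
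}
\end{quote}

\section{Introduction}

Polygonal Markov fields are random colourings of the plane with piecewise linear interfaces. Arak and Surgailis \cite{AS} found a family of them that is consistent under restriction to convex windows and can be generated by a system of moving particles. Discrete counterparts, drawn on a fixed collection of lines, were constructed by Schreiber and Van Lieshout \cite{SL} for two colours and by Van Lieshout \cite{L} for any number $k$ of colours. On a square lattice they are unilateral fields of the kind studied by Pickard \cite{P}.

In the two-colour case, the network of edges and the colour of one cell determine all other colours. For $k>2$ this is not so, which is why the samplers in \cite{L} have to keep track of the colours even when only the network is of interest. It leaves open whether the ambiguity is merely local. If the whole network is observed, can one tell better than by guessing whether two distant cells have the same colour?

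This question does not seem to have been considered. Related ones have been studied for proper colourings of trees \cite{Sly} and for group elements on a grid whose differences are observed with independent noise \cite{Abbe}. Rebeschini and Van Handel \cite{RH} show that conditioning can create long range order in a rapidly mixing field, so unconditional decay of correlations does not answer it. Such decay is known along lines \cite{L} and for the two-point function of two-colour fields in the continuum \cite{S08}; see also \cite{S03}. Work on local rules that can be run in several directions \cite{CM,KS}, and on automata with an invariant product measure \cite{MT}, concerns invariant laws, correlations and convergence from an initial state. Here we need to condition on all sides of a region, and to control the connectivity of a field for which no FKG inequality is available.

The aim of this paper is to show that, on the square lattice with constant activity, the answer changes between three and four colours. For $k\geq4$ and all $\alpha_V\in(0,1)$, recovery is impossible. For $k=3$ and $\alpha_V$ close to one, it is possible. Both statements follow from one percolation theorem: for $0<\alpha_V<1$, clusters formed by at most half of the colours are exponentially small.

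The main new ingredient is that the colours around a large square are, uniformly in the configuration, distributed almost as a one-dimensional Potts ring. This turns the field into a local function of weakly dependent variables. From there we follow the strategy of Muirhead, Rivera and Vanneuville, with K\"ohler-Schindler \cite{MRV}, who use sharp thresholds in place of the FKG inequality in Tassion's crossing argument \cite{T}.

The paper is organised as follows. Section~\ref{S:def} recalls the model and states the results. The ring theorem is proved in Section~\ref{S:ring}, and its consequences for mixing are drawn in Section~\ref{S:block}. Section~\ref{S:perc} treats percolation, and Section~\ref{S:rec} applies it to colour recovery. The last section lists the cases that remain open.

\section{Random mosaics and their networks}
\label{S:def}

We identify the cells of the square lattice, or \emph{pixels}, with their centres in $\Z^2$. The \emph{nodes}, where lattice lines cross, are the points of $\Z^2+(\frac12,\frac12)$. Pixels are adjacent if they share a side. Distances are measured in the supremum norm, rectangles have their corners in $\Z^2$, and $\Lambda_n=[-n,n]^2$. The \emph{ring} of a rectangle consists of the pixels on its boundary.

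Throughout, $k\geq3$, the colours are the elements of $\Z_k$, all lines have activity $\pi\in(0,1)$, and $\alpha_V\in(0,1]$. Set
\[
\alpha_X=1-\alpha_V,\quad
\alpha_T=\frac12\Big(1-\frac{k-2}{k-1}\alpha_X\Big),\quad
\epsilon=\frac{\alpha_V+(k-2)\alpha_T}{k-1},\quad
p=\frac{\pi}{k-1}.
\]
Let $\mu(0)=1/(1+\pi)$ and $\mu(a)=p/(1+\pi)$ for $a\neq0$, and write $K(a,b)=\mu(b-a)$.

By \cite[Corollary~3]{L}, the consistent polygonal field in a rectangle is generated as follows. The bottom left pixel has a uniform colour. From it, the first row and column run as independent Markov chains with transition matrix $K$. Every other pixel receives colour $x$ with probability $P(x\mid u,v,w)$, where $v$ is the colour to its left, $w$ the colour below it and $u$ the colour diagonally below and to the left. The formulae in \cite{L} say that $(1+\pi)^2K(u,v)K(u,w)P(x\mid u,v,w)$ depends only on the type of the node between these four pixels:
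\[
\begin{array}{c|c|c|c|c}
\text{no edge}&\text{straight edge}&\text{V-vertex}&\text{T-vertex}&\text{X-vertex}\\ \hline
1-\alpha_V\pi p& p(1-\epsilon\pi)&\alpha_Vp^2&\alpha_Tp^2&\alpha_Xp^2/(k-1)
\end{array}
\]
Here V-, T- and X-vertices have degree two, three and four. Hence
\[
q=\frac{P(x\mid u,v,w)}{K(v,x)K(w,x)}
\]
also depends only on the type of the node, and a colouring $\tau$ of a rectangle $R$ has probability
\begin{equation}
\label{E:law}
\frac1k\prod_{\{y,z\}\subset R\text{ adjacent}}K(\tau_y,\tau_z)\prod_{\text{nodes in }R}q .
\end{equation}
By consistency \cite[Theorem~1]{L}, these laws define a field $\sigma=(\sigma_y)_{y\in\Z^2}$. It is invariant under all lattice symmetries and colour permutations. We call a colouring \emph{admissible} if $q>0$ at every node. For $\alpha_V<1$ this is no restriction, and for $\alpha_V=1$ it forbids X-vertices.

\begin{defn}
The {\rm network} $\gamma$ is the union of the closed unit segments that separate adjacent pixels of different colours. For pixels $y,z$, put
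\[
\Psi(y,z)=\EE\,\big|\PP(\sigma_y=\sigma_z\mid\gamma)-1/k\big| .
\]
\end{defn}

Note that (\ref{E:law}) depends on $\tau$ only through its network. Below, $c$ and $C$ are positive constants that depend only on $k,\pi,\alpha_V$ and may change from line to line.

\begin{thm}
\label{T:main}
\begin{itemize}
\item[(a)] Let $k\geq4$ and $0<\alpha_V<1$, or let $k\geq5$ and $\alpha_V=1$. Then, for every colour $a$,
\[
\EE\,\big|\PP(\sigma_0=a\mid\gamma,\ \sigma_z:z\notin\Lambda_n)-1/k\big|\leq Ce^{-cn}.
\]
In particular, $\Psi(y,z)\leq Ce^{-c|y-z|}$.
\item[(b)] Let $k=3$. There is $\alpha_0=\alpha_0(\pi)<1$ such that, for $\alpha_0<\alpha_V\leq1$, the network determines a stationary set of pixels of positive density, together with the colouring of this set up to one permutation of the colours. Moreover, $\liminf_{|y-z|\to\infty}\Psi(y,z)>0$.
\end{itemize}
\end{thm}

Both parts rest on the next result. For a set $S$ of colours, an \emph{$S$-path} is a path of adjacent pixels whose colours belong to $S$.

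\begin{thm}
\label{T:perc}
Let $0<\alpha_V\leq1$ and $1\leq|S|\leq k/2$. Unless both $\alpha_V=1$ and $|S|=k/2$, the probability that an $S$-path joins $0$ to the ring of $\Lambda_n$ is at most $Ce^{-cn}$. In the exceptional case, an $S$-path crosses $\Lambda_n$ from left to right with probability exactly $1/2$.
\end{thm}

\section{The colours around a large square}
\label{S:ring}

Let $\delta=\min_{u,v,w}P(w\mid u,v,w)$. The choice $x=w$ never creates an X-vertex, so $\delta>0$. The constants in this section depend on $\alpha_V$ only through a lower bound on $\delta$. They are therefore uniform in $\alpha_V\in[1/2,1]$.

\begin{thm}
\label{T:ring}
Let $0<\alpha_V\leq1$. Uniformly in the colours $\tau_1,\dots,\tau_{4L}$, the probability that the ring of $[0,L]^2$ carries these colours in cyclic order is
\[
\big(1+O(e^{-cL})\big)\prod_{i=1}^{4L}K(\tau_i,\tau_{i+1}),\qquad \tau_{4L+1}=\tau_1 .
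\]
\end{thm}

It is convenient to work with increments. The left, bottom, top and right increments at a node are $l=u-v$, $b=w-u$, $t=x-v$ and $r=w-x$. Regard $q$ as a function of these, equal to zero unless $l+b=t+r$. The rule $P$ becomes the Markov kernel
\[
G\big((l,b),(t,r)\big)=\mu(t)\mu(r)\,q .
\]
By the symmetry of $q$, this kernel is reversible for $\mu\otimes\mu$, and $q$ integrates to one over any two neighbouring increments. All integrals and $L^2$ norms in this section refer to products of $\mu$.

For a rectangular array $A$ of nodes, let $Z_A(l,b,t,r)$ be the integral of $\prod_Aq$ over the increments shared by two nodes of $A$. Its arguments are the vectors of increments along the four sides. It is the conditional density of $(t,r)$ given $(l,b)$, and it vanishes unless the data are \emph{balanced}, that is, $\sum l+\sum b=\sum t+\sum r$. Every statement about $Z_A$ has rotated and reflected versions. For instance, $Z_A$ integrates to one over any two neighbouring sides.

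By (\ref{E:law}), the probability in Theorem~\ref{T:ring} is $k^{-1}Z_A\prod K(\tau_i,\tau_{i+1})$ for an $L\times L$ array $A$. We must thus show that $Z_A=k+O(e^{-cL})$ for balanced data. Fix $\lambda\in[1-\delta,1)$ such that the convolution powers of $\mu$ satisfy $k\mu^{*n}=1+O(\lambda^n)$.

\begin{lem}
\label{L:strip}
If $A$ has $n$ columns and $h$ rows, then
\[
\int Z_A\,d\mu(t)=(1+O(\lambda^n))^h,\qquad Z_A\leq C^h(1+C\lambda^h)^n .
\]
\end{lem}

\begin{proof}
At a single node with $b$ fixed, the transition $l\mapsto r$ preserves $\mu$, because $q$ integrates to one over $(l,t)$. It gives $r=0$ with probability at least $\delta$, so it contracts total variation distance by a factor $1-\delta$. Consequently, whatever the increments below a row of $n$ nodes and at its left end, the increment at its right end has law $(1+O(\lambda^n))\mu$. Applying this row by row gives the first claim. Its transposed version gives $\int Z_A\,d\mu(r)\leq(1+C\lambda^h)^n$. The second claim follows, since each value of $r$ has mass at least $(\min\mu)^h$.
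\end{proof}

\begin{lem}
\label{L:op}
If $A$ is an $n\times n$ array, then for all functions $f$ and $g$,
\[
\Big|\int f(l,b)\,\big(Z_A-k\,1\{\text{\rm balanced}\}\big)\,g(t,r)\Big|\leq Ce^{-cn}\|f\|\,\|g\| .
\]
\end{lem}

\begin{proof}
We may assume that $n$ is large. List the $2n$ increments along a staircase from the top left to the bottom right corner. The staircase starts along the left and bottom sides and is moved across the nodes row by row. Row $j$ applies $G$, from left to right, to the $n$ consecutive pairs of coordinates in
\[
I_j=\{n-j+1,\dots,2n-j+1\}.
\]
Call the resulting Markov matrix $U_j$. Then $U_1\cdots U_n$ has density $Z_A$. Let $\Pi_j$ resample the coordinates in $I_j$ from the product measure conditionally on their sum, and put $U_j'=U_j-\Pi_j$. Both $U_j$ and $\Pi_j$ are contractions of $L^2$, and $U_j\Pi_j=\Pi_jU_j=\Pi_j$.

\emph{Step 1: $\|U_j'\|\leq\theta$ for some $\theta<1$ independent of $n$.} We adapt the proof of the detectability lemma in \cite{AAV}. Write $U_j=G_1\cdots G_n$, and let $E_i$ resample the pair on which $G_i$ acts, given its sum. Given that sum, $G_i$ is reversible and has a column bounded below by $\delta$. Hence $\|G_i-E_i\|\leq1-\delta$.

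We need the Poincar\'e inequality
\begin{equation}
\label{E:poinc}
\|f-\Pi_jf\|^2\leq C\sum_i\|f-E_if\|^2 .
\end{equation}
It expresses the uniform spectral gap of the single site Gibbs sampler for a $K$-chain with both end colours fixed. To recall the standard proof, resample intervals of $m$ colours instead, truncated at the ends of the chain. Two bridges that differ at one end can be coupled to coalesce with probability at least $(\min\mu)^2$ per step. A single discrepancy is therefore removed by $m$ of the intervals, whereas at most two intervals spread it, to $O(1)$ sites on average. For a large fixed $m$, path coupling gives a uniform gap, and each interval variance is at most a constant times the sum of its single site variances; see \cite[Chapters~13--15]{LPW}.

Now take $f_0$ with $\Pi_jf_0=0$. Put $f_i=G_if_{i-1}$, $d_i=\|(1-E_i)f_{i-1}\|$ and $d_{n+1}=0$. Then
\[
\|f_{i-1}\|^2-\|f_i\|^2\geq\delta d_i^2,\qquad \|f_i-f_{i-1}\|\leq2d_i .
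\]
Since $E_i$ commutes with $G_i$ and with $G_{i+2},\dots,G_n$, we have $\|(1-E_i)f_n\|\leq d_i+2d_{i+1}$. By (\ref{E:poinc}),
\[
\|f_n\|^2\leq9C\sum_id_i^2\leq9C\delta^{-1}\big(\|f_0\|^2-\|f_n\|^2\big).
\]
As $f_n=U_j^*f_0$, the claim follows.

\emph{Step 2: $U_j'\Pi_{j+1}$ and $\Pi_jU_{j+1}'$ have norm $O(\lambda^n)$.} Fix an initial state, and apply either $U_j$ or $\Pi_j$, followed by $\Pi_{j+1}$. The law of the result depends on the intermediate state only through the last coordinate of $I_j$, because that coordinate determines the sum over $I_{j+1}$. It has law $(1+O(\lambda^n))\mu$ in both cases, by Lemma~\ref{L:strip} for $U_j$ and by the choice of $\lambda$ for $\Pi_j$. Thus $|U_j'\Pi_{j+1}|\leq C\lambda^n\Pi_j\Pi_{j+1}$ entrywise, which gives the first bound. The second follows on taking adjoints and reversing the order of the coordinates.

\emph{Step 3.} By induction and Step~2,
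\[
U_1\cdots U_n=\Pi_1\cdots\Pi_n+U_1'\cdots U_n'+O(n\lambda^n)
\]
in operator norm. The second term has norm at most $\theta^n$. In the first, each $\Pi_j$ with $j<n$ produces one coordinate that is never changed again, with conditional law $(1+O(\lambda^n))\mu$. Finally, $\Pi_n$ produces the other $n+1$ coordinates with density $k(1+O(\lambda^n))$ on the correct sum. So $\Pi_1\cdots\Pi_n$ has density $k\,1\{\text{balanced}\}(1+O(n\lambda^n))$.
\end{proof}

A fixed boundary configuration has exponentially large $L^2$ norm, so Lemma~\ref{L:op} does not suffice by itself. However, a frame of bounded width makes the exponential rate as small as we like.

\begin{proof}[Proof of Theorem~\ref{T:ring}]
Write $L=n+2h$. Cut the array $A$ into a central $n\times n$ square, four strips of length $n$ and width $h$, and four $h\times h$ corners. Then $Z_A$ is the integral of the product of the nine corresponding functions $Z$ over their shared increments. Let the outer data be balanced. Whenever the eight outer factors are non-zero, the central data are balanced too.

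First replace the central factor by $k\,1\{\text{balanced}\}$, or equivalently by $k$. By Lemma~\ref{L:strip}, integrating each strip over its inner side gives $(1+O(\lambda^n))^h$. Each corner then integrates to one. The result is $k(1+O(\lambda^n))^{4h}$.

To bound the error, fix the increments between corners and strips. Apply Lemma~\ref{L:op} with $f$ the product of the left and bottom strips and $g$ the product of the other two, and then integrate the corners. By Lemma~\ref{L:strip}, the error is at most
\[
C^{4h+1}(1+C\lambda^h)^{4n}e^{-cn}.
\]
It remains to fix $h$ so large that $4C\lambda^h<c/2$.
\end{proof}

\section{Block representation and mixing}
\label{S:block}

We now pass to weakly dependent block variables, in the spirit of \cite{OP}. Take $M$ large and $D=\Lambda_{NM}$. The pixels with a coordinate in $M\Z$ form a grid, made of \emph{corners} and \emph{sides}, that divides $D$ into \emph{blocks}. Introduce the following independent variables, each restricted to its finite support:
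\begin{itemize}
\item for each corner, a uniform colour;
\item for each side, a table holding an independent $K$-bridge for every pair of end colours;
\item for each block, a table holding, for every colouring of its ring, an independent sample from the conditional law of its interior.
\end{itemize}
Reading the tables turns these variables into a colouring of $D$. Reweight their joint law by
\[
\prod_{\text{sides}}kK^M(\text{end colours})\prod_{\text{blocks }A}k^{-1}Z_A ,
\]
normalise, and call the resulting random vector $\xi=(\xi_j)$. By (\ref{E:law}), the colouring obtained from $\xi$ has the law of $\sigma$ in $D$.

By Theorem~\ref{T:ring}, each factor is $1+O(e^{-cM})$. Each involves at most eight variables, and each variable occurs in at most eight factors. Recall that the $(i,j)$ entry of the Dobrushin matrix is the largest change, in total variation, of the full conditional law of $\xi_i$ caused by changing $\xi_j$. We can therefore fix $M$, independently of $N$, so that its row and column sums are at most $1/2$.

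\begin{cor}
\label{C:mix}
If $E$ depends only on the colours in $\Lambda_n$, $n\geq1$, then almost surely
\[
\big|\PP(E\mid\sigma_z:z\notin\Lambda_{n+m})-\PP(E)\big|\leq Cn^2e^{-cm}.
\]
The constants are uniform in $\alpha_V\in[1/2,1]$. For every $\alpha_V\in(0,1]$, the field is mixing, and its law is the only Gibbs measure on admissible colourings for the weights (\ref{E:law}).
\end{cor}

\begin{proof}
The colours in a block depend only on the nine variables attached to it. Condition on the variables attached to the blocks that are not contained in $\Lambda_{n+m}$. Dobrushin's comparison theorem \cite[Theorem~8.20]{G} gives the bound in $D$, and we let $N\to\infty$. Uniqueness follows because every colouring of a large ring has positive probability.
\end{proof}

We shall use this twice through the following Peierls argument. Given an event $E$ that depends on the colours in $\Lambda_{3m}$, call $y\in m\Z^2$ \emph{bad} if the translate of $E$ by $y$ occurs, and \emph{good} otherwise.

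\begin{cor}
\label{C:peierls}
There are $\beta>0$ and $m_0$, which can be taken uniform in $\alpha_V\in[1/2,1]$, with the following property. If $m\geq m_0$ and $\PP(E)\leq\beta$, then the probability that a given point starts a self-avoiding path of $\ell$ bad points, diagonal steps allowed, is at most $2^{-\ell}$. Hence almost surely there is an infinite nearest neighbour cluster of good points that contains circuits around every bounded set.
\end{cor}

\begin{proof}
Among any $\ell$ points, at least $\ell/64$ are at mutual distance $8m$ or more. For large $m$, Corollary~\ref{C:mix} shows that these are all bad with probability at most $(2\beta)^{\ell/64}$. There are at most $8^\ell$ paths, so a small $\beta$ will do. The last claim follows from the Borel--Cantelli lemma and planar duality.
\end{proof}

We also need an influence inequality. Consider a Markov random field on a finite graph. Suppose that the degrees and alphabet sizes are bounded, that the single site conditional probabilities are bounded below, and that the Dobrushin matrix has row and column sums at most $1/2$. For an event $E$, let $\Inf_j$ be the probability that some change of variable $j$ alters $1_E$. Then
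\begin{equation}
\label{E:kkl}
\sum_j\Inf_j\geq c\,\PP(E)(1-\PP(E))\log\frac1{\max_j\Inf_j},
\end{equation}
where $c$ depends only on the stated bounds. This follows from the Talagrand inequality of Koehler et al.\ \cite[Theorem~2.2]{KLMM}, whose log-Sobolev hypothesis is supplied by Marton \cite{M}; see \cite[Section~4]{KLMM}. Alphabets of different sizes can be made equal by splitting symbols. Thus (\ref{E:kkl}) holds for $\xi$ uniformly in $N$, also after adding independent Bernoulli variables with parameter in $[1/4,3/4]$.

\section{Percolation of colour classes}
\label{S:perc}

Let $S$ and $S'$ be disjoint non-empty sets of colours of equal size. Call the remaining colours, if any, \emph{neutral}. Consider the planar triangulation whose \emph{sites} are the pixels and the nodes, each pixel being joined to the four adjacent pixels and to its four corner nodes.

\begin{defn}
Give the sites independent Bernoulli$(s)$ marks, independently of $\sigma$, and write $\PP_s$ for the joint law. Pixels with a colour in $S$ are {\rm open} and those with a colour in $S'$ are {\rm closed}. Nodes and neutral pixels are {\rm free}: they are open if their mark is one, and closed otherwise.
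\end{defn}

The closed sites under $\PP_s$ have the law of the open sites under $\PP_{1-s}$. For an interval $J\subset[-n,n]$ with integer end points, let $H_n(J)$ be the event that an open path in $\Lambda_n$ joins the left side to $\{n\}\times J$. A triangulated square contains either an open horizontal crossing or a closed vertical one, but not both. Hence
\begin{equation}
\label{E:half}
\PP_{1/2}\big(H_n([-n,n])\big)=1/2 .
\end{equation}

This settles the exceptional case of Theorem~\ref{T:perc}. There, no colour is neutral and there are no X-vertices. Two open pixels that touch diagonally thus have an open common neighbour among the pixels, so open crossings can be turned into $S$-paths.

For the rest of the section we exclude that case and let $s\in[1/4,3/4]$. By (\ref{E:law}), given everything outside a finite set, each admissible choice of colours and marks inside has probability bounded below in terms of the size of the set. Admissible changes in a bounded region therefore cost a bounded factor in probability.

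\begin{lem}
\label{L:fill}
Let $B$ be a rectangle. Any admissible configuration can be changed within distance $10$ of $B$ into an admissible one that has prescribed open and closed sites in $B$, and the same open and closed sites as before elsewhere. If there is a neutral colour, all sites of $B$ can in addition be made free.
\end{lem}

\begin{proof}
If there is no neutral colour, then $\alpha_V<1$ and the claim is obvious. Otherwise it suffices to paint a set $F$ of pixels that includes those of $B$ in one neutral colour, keeping admissibility. The marks can then be chosen as required. Only $\alpha_V=1$ needs an argument.

Call two adjacent pixels of the same original colour a \emph{tie}. Every node has a tie among its four pixels. It is enough that every node has either two adjacent pixels in $F$ or a tie disjoint from $F$.

Let $R$ be $B$ enlarged by $10$ on all sides. We obtain $F$ from $R$ by sparing some pixels of its ring. Consider each of the four nodes that have exactly one pixel $y_0$ in $R$. If it has a tie outside $R$, spare nothing. Otherwise it has a tie $\{y_{-1},y_0\}$. Continue this pair in a straight line $y_1,y_2,\dots$ along a side of $R$, and let $y_{-1},\dots,y_i$ be the maximal monochrome run. Spare $y_0,\dots,y_i$, and spare $y_{i+1}$ too if it is tied to its neighbour across that side. Call the run \emph{long} if it comes within distance two of the next corner.

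Suppose that no run is long. Consider a node with exactly two pixels in $R$, at least one of them spared. It has a tie disjoint from $F$: either a pair from a run, or a spared $y_{i+1}$ with its outer neighbour, or else the node lies between $y_i$ and an unspared $y_{i+1}$, and none of its ties contains $y_{i+1}$. A node with four pixels in $R$ has two adjacent ones in $F$, because at most one of the two ring neighbours of a corner pixel is spared. So $F$ is as required.

Suppose that some run is long, say going down the right side. Delete the right column and the bottom three rows from $R$. All nodes just to the right of the new $R$, including the two at its corners, now have a tie outside $R$. Repeat the construction for the two left corners only, stopping runs along the top or bottom at the right end. The verification remains valid unless a run along the left side is long. In that case delete the left column and three rows at the far end of this run. All four corner nodes then have ties outside $R$, and $F=R$ works.
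\end{proof}

The next lemma is a version of classical arguments; see \cite{KK} for general half-plane results without the FKG inequality.

\begin{lem}
\label{L:half}
Almost surely there is at most one infinite open and at most one infinite closed cluster. For $s\geq1/2$, no half-plane with horizontal or vertical boundary contains an infinite closed path.
\end{lem}

\begin{proof}
By Lemma~\ref{L:fill}, the open sites form a stationary process with finite energy, so the first claim is the theorem of Burton and Keane \cite{BK}. For the second, by monotonicity and symmetry take $s=1/2$ and an upper half-plane. Suppose that such a path exists with positive probability, and start it at its lowest site. Then, for some horizontal line, a site on it starts an infinite closed path that never goes below the line, with positive probability.

By symmetry and horizontal ergodicity, there are almost surely four such paths, which are open, closed, open and closed in the order of their starting points. By planarity they are disjoint and keep this order at infinity. By uniqueness, the open ones are joined by an open path and the closed ones by a closed path. This is impossible in the plane.
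\end{proof}

A site is \emph{pivotal} for $H_n(J)$ if switching it between open and closed alters the event. The following is a local modification in the manner of \cite{AG}.

\begin{lem}
\label{L:piv}
For $n\geq2$ and every site $y$,
\[
\PP_s(y\text{ pivotal})\leq C\sum_{|z-y|\leq10}\PP_s(z\text{ free and pivotal}).
\]
\end{lem}

\begin{proof}
If there is a neutral colour, Lemma~\ref{L:fill} makes $y$ itself free. Otherwise we make a nearby node pivotal. Open $y$, take a shortest open path that realises $H_n(J)$, and close all other sites within distance $10$ of $y$. Non-consecutive sites of the path are not neighbours, and only its ends lie on the left side or in $\{n\}\times J$. Every crossing visits $y$, and so has to follow this path near $y$. Hence the path has five consecutive pivotal sites $z_{-2},\dots,z_2$, one of which is $y$.

If one of them is a node, we are done. If three consecutive ones form a right angle, close the middle one. The node that the three share is then pivotal.

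Otherwise they are collinear pixels. Choose a pixel $z'\in\Lambda_n$ adjacent to $z_0$, off this line and not on a vertical side of $\Lambda_n$. The pixel $z'$, the two pixels next to it along the line, and the two nodes shared by $z'$ and $z_0$ are all closed. The other two nodes of $z'$ are closed as well, since a node on a shortest path has two diagonally opposite open pixels. After closing $z_0$, the pixel $z'$ thus has at most one open neighbour, and opening it creates no crossing. Opening the two shared nodes in turn restores the crossing, so at some stage one of them is pivotal.
\end{proof}

\begin{lem}
\label{L:sharp}
Suppose that, along a sequence of $n$, the length of $J_n$ tends to infinity and $\PP_{1/2}(H_n(J_n))$ is bounded away from zero. Then $\PP_{3/4}(H_n(J_n))\to1$.
\end{lem}

\begin{proof}
Fix $s\in[1/2,3/4]$. We first show that $\max_y\PP_s(y\text{ pivotal})\to0$. Let $y$ be pivotal, and close it.

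If $y$ is further than $d$ from the ring of $\Lambda_n$, two of its neighbours are joined by open paths to distance $d$, but not to each other within that distance. As $d\to\infty$, the probability of this decreases to zero by Lemmas~\ref{L:fill} and~\ref{L:half}.

If $y$ is within distance $d$ of the ring, planar duality gives a closed path through $y$ that joins the two boundary arcs between the left side and $\{n\}\times J_n$, end points included. Its diameter is at least the length of $J_n$, and it stays in a half-plane whose boundary is within distance $d$ of $y$. For fixed $d$, the probability of this tends to zero by Lemma~\ref{L:half}.

Now apply (\ref{E:kkl}) to $\xi$ and the marks. Variable $j$ affects only the sites in a rectangle $B_j$ of bounded size, and each site lies in boundedly many $B_j$. If two patterns in $B_j$ give different outcomes, then changing one into the other site by site produces a pivotal site. So Lemma~\ref{L:fill} yields
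\[
\Inf_j\leq C\sum_{y\in B_j}\PP_s(y\text{ pivotal}).
\]
In particular, $\max_j\Inf_j\to0$. Put $\phi(s)=\PP_s(H_n(J_n))$. Russo's formula, applied conditionally on $\sigma$, shows that $\phi'(s)$ is the expected number of free pivotal sites. By Lemma~\ref{L:piv}, $\sum_j\Inf_j\leq C\phi'(s)$. Therefore
\[
\frac{d}{ds}\log\frac{\phi(s)}{1-\phi(s)}\geq c\log\frac1{\max_j\Inf_j}\longrightarrow\infty .
\]
Integrate over $[1/2,3/4]$ and use Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:perc}]
We use Tassion's construction \cite{T}. For $n$ a power of two, let $a_n$ be the largest integer $a\in[0,n/2]$ with $\PP_{1/2}(H_n([a,n]))\geq1/8$. By (\ref{E:half}) and reflection, $\PP_{1/2}(H_n([0,n]))\geq1/4$. So $a_n$ exists, and
\begin{equation}
\label{E:an}
a_n<n/2\quad\text{implies}\quad\PP_{1/2}(H_n([0,a_n]))\geq1/8 .
\end{equation}
Let $Y_n$ be the event that one open cluster of $\Lambda_n$ meets all four intervals $\{\pm n\}\times\pm[a_n,n]$. It is implied by a vertical crossing together with the four reflections of $H_n([a_n,n])$. Thus $\PP_{3/4}(Y_n)\to1$ by Lemma~\ref{L:sharp}.

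Suppose first that $a_n=n/2$ infinitely often, and take such $n$. The clusters provided by $Y_n$ and by its translate by $(0,n)$ must meet. Indeed, the first contains a crossing of the strip $[-n,n]\times\mathbb R$ from height at most $-n/2$ on the left to height at least $n/2$ on the right. The second contains one from height at least $3n/2$ to height at most $n/2$. Stacking a bounded number of translates gives vertical crossings of rectangles of width $2n$ and any fixed aspect ratio.

Otherwise (\ref{E:an}) applies for all large $n$. Then $a_n\to\infty$, since a bounded subsequence would give an infinite open path in a half-plane at $s=1/2$. As $a_n\leq n/2$, we have $a_{2n}\leq3a_n$ infinitely often. For such $n$, (\ref{E:an}) provides $i\in\{0,1,2\}$ with
\[
\PP_{1/2}\big(H_{2n}([ia_n,(i+1)a_n])\big)\geq1/24 .
\]
Put $J=[-2n,2n]-ia_n$, an interval that contains $[-n,n]$. By translation and Lemma~\ref{L:sharp}, with $\PP_{3/4}$-probability tending to one an open path in $[-3n,n]\times J$ joins the left side to $\{n\}\times[0,a_n]$. This path meets the cluster of $Y_n$, which joins $\{n\}\times[a_n,n]$ to $\{n\}\times[-n,-a_n]$ inside $\Lambda_n$. Together with the mirror image of this event, we obtain a horizontal crossing of the $6n\times4n$ rectangle $[-3n,3n]\times J$. Such crossings are linked by vertical crossings of squares to give any fixed aspect ratio.

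In either case, along a sequence of $m=4n$, a $6m\times m$ rectangle has an open lengthwise crossing with $\PP_{3/4}$-probability tending to one. Four such crossings form an open circuit around $\Lambda_m$ in $\Lambda_{3m}$, which blocks all $S'$-paths. By colour symmetry, the event $E$ that an $S$-path joins $\Lambda_m$ to the ring of $\Lambda_{3m}$ has probability at most $\beta$ for some $m\geq m_0$. For large $n$, an $S$-path from $0$ to the ring of $\Lambda_n$ gives a path of at least $n/m-1$ bad points starting at $0$. Corollary~\ref{C:peierls} completes the proof.
\end{proof}

\section{Application to colour recovery}
\label{S:rec}

Theorem~\ref{T:perc} works in opposite directions in the two parts of Theorem~\ref{T:main}. For $k\geq4$ it makes two-colour clusters small, so that they can be recoloured unnoticed. For $k=3$ it makes the faces small, so that the network percolates and transmits the colours.

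\begin{proof}[Proof of Theorem~\ref{T:main}(a)]
We use a Kempe chain exchange, as in \cite{WSK}. Let $S=\{a,b\}$ with $b\neq a$. Let $E$ be the event that $\sigma_0\in S$ and the $S$-cluster of $0$ lies in $\Lambda_n$. On $E$, exchange $a$ and $b$ on this cluster. This involution preserves $E$, the network and the colours outside $\Lambda_n$. By (\ref{E:law}) it also preserves $\PP$. Writing $\mathcal F$ for the $\sigma$-field in the statement, we get
\[
\EE\,\big|\PP(\sigma_0=a\mid\mathcal F)-\PP(\sigma_0=b\mid\mathcal F)\big|\leq\PP(\sigma_0\in S,\ E^c).
\]
Under the assumptions of (a), the right-hand side is at most $Ce^{-cn}$ by Theorem~\ref{T:perc}. Averaging over $b$ gives the first claim. The second follows because $\sigma_z$ is $\mathcal F$-measurable for $|z|>n$.
\end{proof}

\begin{cor}
Under the assumptions of Theorem~\ref{T:main}(a), let $\tilde\sigma$ be any colouring of $\Lambda_n$ computed from $\gamma$. Even after the best permutation of the colours, the proportion of pixels on which it agrees with $\sigma$ tends to $1/k$ in probability.
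\end{cor}

\begin{proof}
For a fixed permutation $g$, put $\eta_y=1\{\sigma_y=g(\tilde\sigma_y)\}-1/k$. Theorem~\ref{T:main}(a) gives $|\EE\,\eta_y\eta_z|\leq Ce^{-c|y-z|}$. Apply Chebyshev's inequality for each of the $k!$ permutations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(b)]
Let $E$ be the event that $\Lambda_{3m}$ contains an X-vertex, or that $\gamma$ fails to cross one of the rectangles $[-2m,2m]\times[-m,m]$ and $[-m,m]\times[-2m,2m]$ lengthwise. If $\gamma$ does not cross a rectangle in one direction, a monochrome path crosses it in the other. For $\alpha_V=1$ there are no X-vertices, so Theorem~\ref{T:perc} with $|S|=1$ gives $\PP(E)\leq Cme^{-cm}$. Fix $m\geq m_0$ such that this is less than $\beta$. As $\PP(E)$ is continuous in $\alpha_V$, it remains less than $\beta$ on some interval $(\alpha_0,1]$ with $\alpha_0\geq1/2$.

The crossings that belong to neighbouring good points intersect and avoid the X-vertices. By Corollary~\ref{C:peierls}, the network with its X-vertices removed has an unbounded component with circuits around every bounded set. This is then its only unbounded component. Let $\mathcal R$ be the set of pixels with a side on it. This set is determined by $\gamma$, is stationary, and has density $\rho=\PP(0\in\mathcal R)>0$.

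At a node that is not an X-vertex, the colours on the two sides of one incident edge determine all four surrounding colours. At a V-vertex or on a straight edge there are only two regions. At a T-vertex there are three mutually adjacent ones, so the third takes the only remaining colour. The ordered pair of colours across one segment of the unbounded component therefore determines $\sigma$ on $\mathcal R$, and the six choices of this pair differ by a permutation of the colours.

In particular, $\PP(\sigma_y=\sigma_z\mid\gamma)\in\{0,1\}$ when $y,z\in\mathcal R$. Hence $\Psi(y,z)\geq\PP(y,z\in\mathcal R)/3$, which tends to $\rho^2/3$ by mixing.
\end{proof}

The first half of this proof applies to all parameters once X-vertices are allowed. Together with Theorem~\ref{T:perc} for $|S|=1$, it gives the following.

\begin{cor}
For all $k\geq3$ and $0<\alpha_V\leq1$, the diameter of the face containing the origin has an exponential tail, and the network almost surely has exactly one unbounded component.
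\end{cor}

\section{Summary and discussion}

We studied consistent polygonal fields on the square lattice with constant activity and $\alpha_V>0$. For every activity and every $\alpha_V<1$ sufficiently close to one, the network reveals the relative colours of distant cells if and only if there are at most three colours. The negative half holds for all $\alpha_V\in(0,1)$. Along the way we identified the law of the colours around a large square, and showed that the Gibbs measure is unique and that for $k\geq3$ the faces are small and the network percolates.

Several cases remain open. For $k=3$ we do not know whether recovery persists for small $\alpha_V$, where X-vertices are frequent. For $k=4$ and $\alpha_V=1$, two-colour paths cross every square with probability $1/2$. Our argument then does not apply, and we have not decided whether $\Psi$ tends to zero. For $\alpha_V=0$, Theorem~\ref{T:ring} is false, since monochrome left and bottom sides force the whole square to be monochrome. Finally, the proofs use the rows and the symmetries of the square lattice. They do not cover general regular linear tessellations, or the Gibbsian modifications used for network extraction in \cite{L}.

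\begin{thebibliography}{99}
\small

\bibitem{Abbe} E.~Abbe, L.~Massouli\'e, A.~Montanari, A.~Sly and N.~Srivastava. Group synchronization on grids. \emph{Math. Stat. Learn.} 1 (2018), 227--256.

\bibitem{AG} M.~Aizenman and G.~Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. \emph{J. Stat. Phys.} 63 (1991), 817--835.

\bibitem{AAV} A.~Anshu, I.~Arad and T.~Vidick. Simple proof of the detectability lemma and spectral gap amplification. \emph{Phys. Rev. B} 93 (2016), 205142.

\bibitem{AS} T.~Arak and D.~Surgailis. Markov fields with polygonal realizations. \emph{Probab. Theory Related Fields} 80 (1989), 543--579.

\bibitem{BK} R.M.~Burton and M.~Keane. Density and uniqueness in percolation. \emph{Comm. Math. Phys.} 121 (1989), 501--505.

\bibitem{CM} J.~Casse and I.~Marcovici. Probabilistic cellular automata with memory two: invariant laws and multidirectional reversibility. arXiv:1710.05490.

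\bibitem{G} H.-O.~Georgii. \emph{Gibbs Measures and Phase Transitions}. De Gruyter, 1988.

\bibitem{KK} F.R.~Klausen and N.~Kravitz. Half-plane non-coexistence without FKG. arXiv:2602.12261.

\bibitem{KLMM} F.~Koehler, N.~Lifshitz, D.~Minzer and E.~Mossel. Influences in mixing measures. \emph{Proc. STOC} 2024. Numbering as in arXiv:2307.07625.

\bibitem{KS} P.~Kos and G.~Styliaris. Circuits of space and time quantum channels. arXiv:2206.12155.

\bibitem{LPW} D.A.~Levin, Y.~Peres and E.L.~Wilmer. \emph{Markov Chains and Mixing Times}. American Mathematical Society, 2009.

\bibitem{L} M.N.M.~van Lieshout. Discrete multi-colour random mosaics with an application to network extraction. arXiv:1204.2664.

\bibitem{MT} I.~Marcovici and S.~Taati. Positive-rate PCA and IPS with stationary Bernoulli measures are rapidly forgetful. arXiv:2605.16904.

\bibitem{M} K.~Marton. Logarithmic Sobolev inequalities in discrete product spaces. \emph{Combin. Probab. Comput.} 28 (2019); arXiv:1507.02803.

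\bibitem{MRV} S.~Muirhead, A.~Rivera and H.~Vanneuville, with an appendix by L.~K\"ohler-Schindler. The phase transition for planar Gaussian percolation models without FKG. \emph{Ann. Probab.} 51 (2023); arXiv:2010.11770.

\bibitem{OP} E.~Olivieri and P.~Picco. Cluster expansion for $d$-dimensional lattice systems and finite-volume factorization properties. \emph{J. Stat. Phys.} 59 (1990), 221--256.

\bibitem{P} D.K.~Pickard. Unilateral Markov fields. \emph{Adv. Appl. Probab.} 12 (1980), 655--671.

\bibitem{RH} P.~Rebeschini and R.~van Handel. Phase transitions in nonlinear filtering. \emph{Electron. J. Probab.} 20 (2015), 1--46.

\bibitem{S03} T.~Schreiber. Mixing properties of polygonal Markov fields in the plane. Preprint, Nicolaus Copernicus University, 2003.

\bibitem{S08} T.~Schreiber. Non-homogeneous polygonal Markov fields in the plane: graphical representations and geometry of higher order correlations. arXiv:0802.2115.

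\bibitem{SL} T.~Schreiber and M.N.M.~van Lieshout. Disagreement loop and path creation/annihilation algorithms for binary planar Markov fields with applications to image segmentation. \emph{Scand. J. Statist.} 37 (2010), 264--285.

\bibitem{Sly} A.~Sly. Reconstruction of random colourings. arXiv:0802.3487.

\bibitem{T} V.~Tassion. Crossing probabilities for Voronoi percolation. \emph{Ann. Probab.} 44 (2016), 3385--3398.

\bibitem{WSK} J.-S.~Wang, R.H.~Swendsen and R.~Koteck\'y. Antiferromagnetic Potts models. \emph{Phys. Rev. Lett.} 63 (1989), 109--112.

\end{thebibliography}

\end{document}
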